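\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref,mathptmx}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\let\le=\leqslant
\let\ge=\geqslant
\newcommand{\up}{{\upharpoonright}}
\DeclareMathOperator{\use}{use}

\begin{document}
\title{Layerwise computable matchings\\ of random sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequence that is Martin-L\"of random for a fair coin can be made random for a coin of bias $1/3$ by turning some ones into zeros. We show that this can be done by a computable bijection with a computable inverse. More generally, we consider two computable Bernoulli distributions over finite alphabets and a graph of allowed letter replacements, assuming that this graph is the support of some coupling. We determine when a measure-preserving mapping or bijection that obeys the graph can be computable, and when it can be only layerwise computable. If such a mapping exists and the graph is not complete, we also find, up to $o(n)$, how much input is needed for $n$ letters of output.
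\end{abstract}

\section{Introduction}

Suppose we have an infinite record of fair coin tosses and want to pass it off as the record of a biased coin that shows $1$ with probability $1/3$. We may turn ones into zeros, but not zeros into ones. With a die at hand this is easy: we roll it for every $1$, and keep this $1$ with probability $2/3$. Bienvenu, Hoyrup and Shen~\cite{bhs} use this pair of coins to illustrate their image randomness theorem. They show that \emph{every} Martin-L\"of random sequence for the fair coin distribution $B_{1/2}$ lies, bit by bit, above some random sequence for $B_{1/3}$. They also study many-valued mappings, where nothing is known about a device except a relation between its input and output, and the bitwise order is their first example.

But what if the die is taken away? Then the decisions have to come from the sequence itself, and the bits used to make them belong to the record and may give us away. We may ask for even more: that nothing be lost, so the original record can be restored from the forged one. In other words, \emph{when does a many-valued mapping contain an effective one-to-one correspondence between two sets of random sequences?} And is ``effective'' here the usual computability, or do we need the \emph{layerwise} computability of~\cite{hr,bhs}, where the machine may correct its output as long as late corrections are improbable in an effective sense?

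For our two coins such a correspondence exists, although the entropies differ, and it is computable in both directions. To write $n$ bits of the forged record we read $n+o(n)$ bits of the original. To restore $n$ bits of the original we read about $1.178\,n$ bits of the forgery. Neither constant can be improved, even for one pair of comparable random sequences.

Now change the task a little. We want to hide some of the bits under stars, so that the result is a uniformly random sequence over $\{0,1,*\}$. Again there is a measure-preserving bijection, and an algorithm can recover all the hidden bits. This time, however, the stars \emph{cannot} be placed by a computable measure-preserving mapping, injective or not, whatever oracle it uses. A layerwise computable mapping can place them. So layerwise computability is forced on us by the task itself.

We explain the difference by solving the general problem for computable Bernoulli distributions and letter-by-letter constraints. The allowed replacements form a bipartite graph. Assume that it is the support of some coupling of the two letter distributions, and is not just a perfect matching. Then a layerwise computable measure-preserving solution exists if and only if some output letter \emph{is not a leaf} of the graph. A computable one exists if and only if some input letter \emph{is not adjacent to a leaf}. If a solution exists and the graph is not complete, the optimal number of input letters per output letter is
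$$
\max\{1,\ H(Y\mid X)/H(X\mid Y)\},
$$
where $(X,Y)$ is the allowed coupling of an input and an output letter that has maximal entropy. When the problem can be solved in both directions, one bijection achieves all this in both directions at once.

Related questions have been studied in probability theory, and the closest work is by Gurel-Gurevich and Peled~\cite{ggp}. They construct a measurable mapping that transforms $B_p$ into $B_{p'}$, for $0<p<p'<1$, by adding ones, and note that their method extends to some other product relations. (Their conjecture about arbitrary relations was refuted by Kun~\cite{kun}.) Their mapping is an almost everywhere limit, and their theorem asserts nothing about invertibility, continuity, or the amount of input used. For Poisson processes, points can be added measurably~\cite{ggp} but not in a strongly finitary way~\cite{hls}; this is a precedent for our example with stars. Ball~\cite{ball} and Quas and Soo~\cite{qs} construct constrained mappings that commute with the shift when the entropy decreases, and Soo~\cite{soo} gives a monotone shift-commuting isomorphism between $B_p$ and $B_{1-p}$. We do not require commutation with the shift, which is impossible for an isomorphism when the entropies differ. Finally, without any constraint one has the Levin--Kautz conversion, whose rate is the ratio of the unconditional entropies; see Cenzer and Porter~\cite{cp}.

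Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:obstacles} contains the negative results (Theorem~\ref{th:no}). In Section~\ref{sec:messages} we show how one of two coupled sequences can carry messages that are invisible in the other. This is used in Section~\ref{sec:matching} to construct the bijection (Theorem~\ref{th:main}). In Section~\ref{sec:remarks} we return to the examples and give a criterion for coins with varying bias.

\section{Constraints and couplings}\label{sec:setting}

Let $p$ and $q$ be computable probability distributions with positive values on finite alphabets $A$ and $B$. Let $P$ and $Q$ be the corresponding Bernoulli distributions on $A^{\mathbb N}$ and $B^{\mathbb N}$. Fix a bipartite graph $R\subset A\times B$, treating $A$ and $B$ as disjoint. Sequences $\alpha$ and $\beta$ are \emph{partners} if $(\alpha_i,\beta_i)\in R$ for all $i$. A letter is a \emph{leaf} if it has exactly one neighbor. A letter is \emph{exposed} if it is adjacent to a leaf.

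``Random'' always means Martin-L\"of random. A \emph{selector} is a measurable mapping $\Phi$ that assigns a partner to every $P$-random sequence and transforms $P$ into $Q$. We call $\Phi$ \emph{computable} if some machine with a write-only output tape prints $\Phi(\alpha)$ on every random input $\alpha$. We call it \emph{layerwise computable} if there are a Martin-L\"of test $U_1\supset U_2\supset\ldots$ and such a machine that prints $\Phi(\alpha)$ given $i$ and a random $\alpha\notin U_i$. The \emph{use} of a computation, $\use(n)$, is the length of the input prefix inspected before the first $n$ letters have been printed.

A \emph{coupling} is a distribution on $R$ with marginals $p$ and $q$. Up to Section~\ref{sec:varying} we make the following standing assumption:
\begin{quote}
\emph{some coupling is positive on all edges of $R$.}
\end{quote}
This is natural: for a selector $\Phi$ the distribution of $(\alpha_i,\Phi(\alpha)_i)$ is a coupling. So the edges that have weight $0$ in all couplings are almost never used and may be deleted, and a suitable average of couplings is positive on the remaining ones.

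Shannon entropy $H$ is strictly concave, so there is a unique coupling $s$ of maximal entropy. We write $s(a\mid b)$ and $s(b\mid a)$ for its conditional probabilities, and extend this notation to words by taking products. Logarithms are binary.

\begin{proposition}\label{pr:entropy}
The coupling $s$ is computable and positive on $R$. There are real functions $f,g$ such that $\log s(a,b)=f(a)+g(b)$ for all $(a,b)\in R$.
\end{proposition}

\begin{proof}
If $s$ vanished on an edge, a small step towards a positive coupling would increase the entropy, since $-x\log x$ has infinite derivative at $0$. So $s$ is positive, and Lagrange multipliers give $f$ and $g$.

The conditions on the marginals form a linear system with integer coefficients and computable right-hand side. It has a computable solution. Adding rational vectors from the kernel and keeping the positive results, we enumerate a dense set of computable couplings $\sigma$. The couplings whose entropy is at least $H(\sigma)$ for all these $\sigma$ form an effectively closed subset of the simplex. Its only point is $s$, so $s$ is computable.
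\end{proof}

Two conditional entropies of $s$ will be important:
$$
h_A=H(s)-H(q),\qquad h_B=H(s)-H(p).
$$
The first is the uncertainty of the $A$-letter when the $B$-letter is known. So $h_A>0$ if and only if some letter of $B$ is not a leaf, and symmetrically for $h_B$.

We need several known facts. Here $K$ is prefix complexity and $\alpha\up n$ is the prefix of length $n$. Constants in $O(\cdot)$ and rates in $o(\cdot)$ may depend on the random sequences considered.

\begin{itemize}
\item \emph{Image randomness}~\cite[Theorem 5]{bhs}. A layerwise computable mapping transforms a computable distribution into a computable one, and maps the random sequences for the first onto the random sequences for the second. Using binary encoding, we apply this to computable products of finite sets.

\item \emph{Solovay's criterion} (see~\cite{suv}). If uniformly effectively open sets have a finite sum of measures, a random sequence belongs to only finitely many of them.

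\item \emph{Coding theorem and symmetry of information} (see~\cite{suv}). In particular, for words of length $n$ we have $K(x\mid y)\le-\log s(x\mid y)+O(\log n)$. Also, if $(\alpha,\beta)$ is random for a computable distribution $S$ on pairs, then for $t\le n$
\begin{equation}\label{eq:coding}
K(\beta\up t\mid\alpha\up n)=-\log S(\beta\up t\mid\alpha\up n)+O(\log n).
\end{equation}
Indeed, $K(\alpha\up n,\beta\up t)=-\log S(\alpha\up n,\beta\up t)+O(\log n)$. The upper bound here is the coding theorem. The lower bound follows from Solovay's criterion, since by Kraft's inequality a deficit above $3\log n$ has probability at most $n^{-3}$. Now subtract the same equality for $t=0$.
\end{itemize}

By Hoeffding's inequality and Solovay's criterion, a letter $a$ occurs $p(a)n+O(n^{2/3})$ times in the first $n$ positions of a $P$-random $\alpha$. The same is true for $q$ and a $Q$-random $\beta$. Hence
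\begin{equation}\label{eq:prefix}
K(\alpha\up n)=H(p)n+O(n^{2/3}),\qquad K(\beta\up n)=H(q)n+O(n^{2/3}).
\end{equation}

\section{Three obstacles}\label{sec:obstacles}

We start with what cannot be done. None of the following statements assumes that the measure is preserved.

\begin{theorem}\label{th:no}
Let $R$ be the support of some coupling of $p$ and $q$.

\textup{\textbf{(i)}}~If $R$ is not a perfect matching and all letters of $B$ are leaves, then no $P$-random sequence computes a $Q$-random partner of itself.

\textup{\textbf{(ii)}}~If $R$ is not a perfect matching and all letters of $A$ are exposed, then every mapping of the $P$-random sequences onto the $Q$-random ones that assigns to each sequence a partner is discontinuous at every point.

\textup{\textbf{(iii)}}~Let $h_A>0$ and $R\ne A\times B$. If a machine, on some $P$-random input $\alpha$, prints a $Q$-random partner $\beta$ of $\alpha$, then for this computation
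$$
\use(n)\ge(\max\{1,h_B/h_A\}-o(1))\,n.
$$
\end{theorem}

By image randomness, (i) excludes layerwise computable selectors, and (ii) excludes computable ones.

\begin{proof}
\textbf{(i)} Every $\beta$ has a unique partner $\varphi(\beta)$, computed letter by letter. Given a machine, let $V_n$ be the effectively open set of all $\beta$ such that the output on $\varphi(\beta)$ starts with $\beta\up n$. If $\beta$ has distribution $Q$ and $\alpha=\varphi(\beta)$ is known, the letters $\beta_i$ are independent with distributions $s(\cdot\mid\alpha_i)$. So the guess is right with conditional probability at most $\prod_{i<n}\max_b s(b\mid\alpha_i)$. Averaging, we get
$$
Q(V_n)\le\Bigl(\sum\nolimits_a\max\nolimits_b s(a,b)\Bigr)^n.
$$
Some letter of $A$ has two neighbors, so the sum is less than $1$. Therefore no $Q$-random sequence belongs to all $V_n$.

\textbf{(ii)} For every $a\in A$ choose an adjacent leaf $\lambda(a)$. Some letter $b\in B$ is not chosen, since otherwise $R$ is a perfect matching. Let $\Phi$ be the mapping and let $\alpha$ be $P$-random. The sequence $\Phi(\alpha)$ is random, so it contains $b$ at some position $i$. For every $N>i$ there is a $Q$-random sequence that starts with $\lambda(\alpha_0)\ldots\lambda(\alpha_{N-1})$. It equals $\Phi(\alpha')$ for some $\alpha'$. Its first $N$ letters are leaves, so $\alpha'\up N=\alpha\up N$. But $\Phi(\alpha')_i\ne b$.

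\textbf{(iii)} Let $N=\max\{n,\use(n)\}$. Knowing $\alpha\up N$ and $n$, we can compute $\beta\up n$. By Proposition~\ref{pr:entropy}, the rest of $\beta\up N$ can then be described by
$$
\sum_{n\le i<N}\bigl(\log p(\alpha_i)-f(\alpha_i)-g(\beta_i)\bigr)+O(\log N)
$$
bits. This sum depends only on the letter counts in $\alpha$ and in $\beta$ separately, so it equals $h_B(N-n)+O(N^{2/3})$. Now~\eqref{eq:prefix} gives
$$
H(q)N\le H(p)N+h_B(N-n)+O(N^{2/3}),
$$
that is, $h_Bn\le h_AN+O(N^{2/3})$. This is the required bound, with $N$ in place of $\use(n)$.

It remains to show that $\use(n)\ge(1-o(1))n$. Take $(a,b)\notin R$ and positive rationals $\varepsilon<1$ and $\sigma<\varepsilon q(b)$. Let $t=\lfloor(1-\varepsilon)n\rfloor$. Let $V_n$ be the set of inputs with the following three properties: the machine prints $n$ letters after reading at most $t$; it prints $b$ in at least $\sigma n$ positions of $[t,n)$; the input differs from $a$ in all these positions. The positions are determined by the first $t$ input letters, so $P(V_n)\le(1-p(a))^{\sigma n}$. If $n$ is large and $\use(n)\le t$, then $\alpha\in V_n$, because $\beta$ is a random partner of $\alpha$. By Solovay's criterion this happens only finitely often.
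\end{proof}

\section{Hidden messages}\label{sec:messages}

To get positive results, we generate $\alpha$ and $\beta$ together, block by block. Some blocks of $\alpha$ contain messages about the earlier part of $\beta$, and some blocks of $\beta$ contain messages about the earlier part of $\alpha$. Eventually each sequence will describe the other completely. The messages must not disturb the two marginal distributions, and this leads to the following definition.

An \emph{$A$-carrier} of length $L$ with $m$ bits is a joint distribution of $X\in A^L$, $Y\in B^L$ and a \emph{message} $Z\in\{0,1\}^m$, together with a \emph{reader} $D\colon A^L\to\{0,1\}^m\cup\{\bot\}$, such that
\begin{itemize}
\item $X$ has distribution $p^L$, $Y$ has distribution $q^L$, and each pair $(X_i,Y_i)$ has distribution~$s$;
\item $Z$ is uniformly distributed and independent of $Y$.
\end{itemize}
The \emph{error} of the carrier is $\Pr[D(X)\ne Z]$. The carrier is \emph{safe} if $D(X)\in\{Z,\bot\}$ with probability $1$, so the reader may give up but is never wrong. \emph{$B$-carriers} are defined symmetrically: the message is read from $Y$ and is independent of $X$. Everything in this section has a symmetric version.

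Our probabilities are computable reals, and we cannot test them for zero. To deal with this, note that the function $xy/z$ on the set $0\le x,y\le z$, taken to be $0$ for $z=0$, is computable, since it does not exceed $z$.

The first step is to hash $X$ and then correct the hash value. The estimate is a form of the leftover hash lemma~\cite{ill}, and the idea of correcting an almost independent value comes from~\cite{ggp}.

\begin{proposition}\label{pr:hash}
Let $(X,Y)$ have a computable distribution on a finite set, where all values of $Y$ have positive probability, and let $\pi(x\mid y)=\Pr[X=x\mid Y=y]$. Assume that $m$ and a rational $\varepsilon$ satisfy
$$
\Pr[\pi(X\mid Y)>\theta]+\sqrt{2^m\theta}<\varepsilon
$$
for some $\theta>0$. Then we can effectively find a function $D$ and add a variable $Z\in\{0,1\}^m$, uniform and independent of $Y$, such that $\Pr[D(X)\ne Z]<\varepsilon$.
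\end{proposition}

\begin{proof}
For a function $D$ with values in $\{0,1\}^m$ let
$$
\nu_y(z)=\Pr[D(X)=z\mid Y=y],\qquad d_y=\tfrac12\sum\nolimits_z|\nu_y(z)-2^{-m}|.
$$
Let $\mu_y$ be the restriction of $\pi(\cdot\mid y)$ to the points of weight at most $\theta$, and let $|\mu_y|$ be its total mass. Choose all values of $D$ independently and uniformly. Then $\mu_y(D^{-1}(z))$ has expectation $2^{-m}|\mu_y|$ and variance at most $2^{-m}\theta$. So the expectation of $d_y$ is at most $(1-|\mu_y|)+\frac12\sqrt{2^m\theta}$. Therefore $\sum_y\Pr[Y=y]\,d_y<\varepsilon$ for some $D$. The inequality is strict, so such a $D$ can be found by search.

Given $X=x$ and $Y=y$, let $Z=D(x)$ with probability $2^{-m}/\max\{2^{-m},\nu_y(D(x))\}$. Otherwise choose $Z=z$ with probability $\max\{2^{-m}-\nu_y(z),0\}/d_y$. Given $Y=y$, the second case has probability $d_y$, and $Z$ is uniform. The joint distribution is computable by the remark about $xy/z$.
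\end{proof}

This reader does not know when it is wrong. The next step adds a few letters that usually certify that no correction took place. It is the only place in the construction where we need a letter that is not exposed.

\begin{proposition}\label{pr:safe}
Assume that $a_0\in A$ is not exposed. There is a rational $\eta\in(0,1)$ such that, for every $r\ge1$, an $A$-carrier with error at most $\varepsilon$ can be effectively extended by $r$ pairs of letters to a safe $A$-carrier with the same message and error at most
$$
4\varepsilon\eta^{-r}+(1-p(a_0))^r.
$$
\end{proposition}

\begin{proof}
By assumption $s(a_0\mid b)<1$ for all $b$. Take a positive rational $\eta$ smaller than all the numbers $1-s(a_0\mid b)$, and let $\gamma=\eta^r$. We define two alarm bits, one for the new letters and one for the old carrier, and then identify them.

Let $(X',Y')$ consist of $r$ independent pairs with distribution $s$. Given these pairs, let the bit $C'$ be $1$ with probability $\prod_i\kappa(X'_i,Y'_i)$, where
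$$
\kappa(a_0,b)=0,\qquad \kappa(a,b)=\frac{\eta}{1-s(a_0\mid b)}\quad\text{for } a\ne a_0.
$$
We have $\sum_a s(a\mid b)\kappa(a,b)=\eta$ for every $b$. So $\Pr[C'=1]=\gamma$, and \emph{$C'$ is independent of~$Y'$}. If $X'$ contains $a_0$, then $C'=0$.

Let $(X,Y,Z,D)$ be the old carrier, and let $e(x)=\Pr[D(X)\ne Z\mid X=x]$. Using approximations, find a set $G$ that contains all $x$ with $e(x)\le\gamma/4$ and only those with $e(x)\le\gamma/2$. By Markov's inequality $\Pr[X\notin G]\le4\varepsilon/\gamma$. Given $(X,Y,Z)$, let the bit $C$ be $1$ with probability
$$
\begin{cases}
1&\text{if } X\in G \text{ and } D(X)\ne Z,\\
(\gamma-e(X))/(1-e(X))&\text{if } X\in G \text{ and } D(X)=Z,\\
\gamma&\text{if } X\notin G.
\end{cases}
$$
Then $\Pr[C=1\mid X=x]=\gamma$ for every $x$, so \emph{$C$ is independent of $X$}.

Now generate $(X,Y,Z,C)$, and then generate $(X',Y')$ from its conditional distribution given that $C'$ has the value $C$. The bit $C$ has the same distribution as $C'$ and is independent of $X$. Hence $(X',Y')$ has its original distribution and is independent of $X$. The distribution of $Y'$ is the same for both values of the bit, so $Y'$ is independent of $(Y,Z)$. Thus $(XX',YY',Z)$ satisfies both conditions for a carrier.

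The new reader returns $D(X)$ if $X\in G$ and $X'$ contains $a_0$. In this case $C=0$, so $D(X)=Z$. In all other cases it returns $\bot$, and their probability is bounded as claimed.
\end{proof}

\begin{proposition}\label{pr:carrier}
Let $h_A>0$. For all sufficiently large $L$ we can compute an $A$-carrier of length $L$ with $h_AL-O(L^{2/3})$ bits and error at most $L^{-2}$, whose first $L-\lceil L^{1/5}\rceil$ pairs of letters are independent. If some letter of $A$ is not exposed, these carriers can be made safe.
\end{proposition}

\begin{proof}
Let $r=\lceil L^{1/5}\rceil$ if some letter of $A$ is not exposed, and $r=0$ otherwise. Let $(X,Y)$ consist of $N=L-r$ independent pairs with distribution $s$. Compute an integer $m$ between $h_AN-2N^{2/3}-2$ and $h_AN-2N^{2/3}$, and let $\log\theta=-h_AN+N^{2/3}$. By Hoeffding's inequality $\Pr[s(X\mid Y)>\theta]\le2^{-\Omega(N^{1/3})}$, while $2^m\theta\le2^{-N^{2/3}}$. So for large $L$ Proposition~\ref{pr:hash} applies with $\varepsilon=2^{-\lceil N^{1/4}\rceil}$. If $r>0$, apply Proposition~\ref{pr:safe} as well. Since $\eta^{-r}=2^{O(L^{1/5})}$, in both cases the error is below $L^{-2}$ for large $L$.
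\end{proof}

Now we put the blocks together. Assume that a computable sequence of carriers of both types is given, and that their errors have a finite sum. The messages will be produced by arithmetic coding of one sequence conditionally on the other. This way of gluing is a variant of del Junco's star-coupling~\cite{deljunco} (see also~\cite[Section~3.7]{qs}), and is close to Horstein's feedback scheme~\cite{horstein}.

Suppose that $u=\alpha\up n$ and $v=\beta\up n$ are already generated, and that their joint distribution $S$ has marginals $p^n$ and $q^n$. Let the next carrier be an $A$-carrier of length $L$ with $m$ bits; we then speak of an \emph{$A$-block}. For every $u$, split $[0,1]$ into intervals $I_u(v)$ of lengths $S(v\mid u)$, in the lexicographic order of $v\in B^n$. For a shorter word $w$, let $I_u(w)$ be the union of the intervals of its extensions. This is an interval of length $S(w\mid u)$. Also split $[0,1]$ into $2^m$ equal \emph{cells} $J_z$, where $z\in\{0,1\}^m$. The next block is generated as follows:
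\begin{quote}
\emph{choose a uniformly distributed point in $I_u(v)$, let $J_z$ be its cell, and draw the new words $(x,y)$ from the carrier under the condition $Z=z$.}
\end{quote}
For a $B$-carrier, exchange the roles of the two sequences.

Let us check the marginals. Given $u$, the chosen point is uniform in $[0,1]$. So $z$ is uniform and independent of $u$. Hence $(x,y,z)$ has the distribution of the carrier and is independent of $u$, and $ux$ has distribution $p^{n+L}$. On the other hand, $y$ has distribution $q^L$ for every value of $z$. So $y$ is independent of $v$, and $vy$ has distribution $q^{n+L}$.

In the limit we get a distribution $T$ on triples $(\alpha,\beta,\zeta)$, where $\zeta$ lists the messages. The first two components have distributions $P$ and $Q$, and we keep the letter $S$ for their joint distribution. The distribution $T$ is computable. Indeed, when $z$ is chosen, the probability of the history so far is multiplied by $|I_u(v)\cap J_z|/|I_u(v)|$. That probability is at most $S(u,v)\le|I_u(v)|$, so the remark about $xy/z$ applies.

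For each $A$-block we compute from $ux$ a \emph{decoded word} $w$. If $D(x)=\bot$, it is empty. Otherwise we compute, with precision $2^{-m}/4$, the endpoints of $I_u(w')$ for all words $w'$ of length at most $n$. We \emph{accept} $w'$ if the cell $J_{D(x)}$ lies in the approximate interval with margins at least $2^{-m}/2$. So $w'$ is accepted only if the cell is inside $I_u(w')$, and is surely accepted if the cell is inside with margins at least $2^{-m}$. Any two accepted words are comparable, i.e., one is a prefix of the other. Let $w$ be the longest of them, or the empty word if there are none.

In a history of positive probability the true cell $J_z$ overlaps $I_u(v)$ in a set of positive length. Therefore \emph{$w$ is a prefix of $\beta$ whenever $D(x)\in\{z,\bot\}$.} The next proposition says that almost no bits are wasted: for every prefix that is not yet decoded, the block gives about $m$ bits of information about it.

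\begin{proposition}\label{pr:progress}
Let $(\alpha,\beta,\zeta)$ be $T$-random. The following holds for all but finitely many $A$-blocks. If the block occupies the positions $[n,n')$ and has $m$ bits, then its decoded word $w$ is a prefix of $\beta$, and for all $t$ with $|w|<t\le n$,
$$
K(\beta\up t\mid\alpha\up n')\le K(\beta\up t\mid\alpha\up n)-m+O(\log n').
$$
The symmetric statement holds for $B$-blocks.
\end{proposition}

\begin{proof}
All finite histories of a random triple have positive probability. By Solovay's criterion only finitely many readers fail to return the true message. This gives the first claim.

Let $u=\alpha\up n$. Call an interval $I_u(w')$, for $1\le|w'|\le n$, \emph{long} if its length exceeds $n^32^{-m}$. For each value of $|w'|$ there are at most $2^m/n^3$ long intervals. A point is at distance less than $2^{-m}$ from at most three cells. As $z$ is uniform and independent of $u$, the cell $J_z$ is this close to an endpoint of a long interval with probability at most $6/n^2$. These events are defined by strict inequalities, so they are uniformly effectively open, and only finitely many of them happen. The cell $J_z$ meets the interval of every prefix of $\beta\up n$. So in all late blocks every prefix with a long interval is accepted.

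Let $|w|<t\le n$. The prefix of $\beta$ of length $|w|+1$ is not accepted, so its interval is not long. The pair $(\alpha,\beta)$ is $S$-random by image randomness, so~\eqref{eq:coding} shows that this prefix has complexity at least $m-O(\log n)$ given $u$. The same is then true for $w$. By symmetry of information,
$$
K(\beta\up t\mid u,w)=K(\beta\up t\mid u)-K(w\mid u)+O(\log n)\le K(\beta\up t\mid u)-m+O(\log n).
$$
Both $u$ and $w$ can be computed from $\alpha\up n'$, and the claim follows.
\end{proof}

\section{The matching}\label{sec:matching}

We can now show that the three obstacles are the only ones.

\begin{theorem}\label{th:main}
Let $R$ be the support of some coupling of $p$ and $q$, and assume that each of $A$ and $B$ contains a letter that is not a leaf. Then there is a selector $\Phi$ that is a bijection between the $P$-random and the $Q$-random sequences and has all the following properties.

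\textup{\textbf{(i)}}~Both $\Phi$ and $\Phi^{-1}$ are layerwise computable.

\textup{\textbf{(ii)}}~If some letter of $A$ is not exposed, $\Phi$ is computable. If some letter of $B$ is not exposed, $\Phi^{-1}$ is computable.

\textup{\textbf{(iii)}}~On every random input \textup(outside $U_i$, for a layerwise machine with parameter $i$\textup) the machines in \textup{(i)} and \textup{(ii)} have use at most
$$
(\max\{1,h_B/h_A\}+o(1))\,n\ \text{ for }\Phi,\qquad
(\max\{1,h_A/h_B\}+o(1))\,n\ \text{ for }\Phi^{-1}.
$$
\end{theorem}

If all letters of $A$ are leaves, there is nothing to construct. Every sequence has one partner, computed letter by letter, and this selector is injective only when $R$ is a perfect matching. Together with this remark, Theorems~\ref{th:no} and~\ref{th:main} give the classification stated in the introduction.

\begin{proof}
Both $h_A$ and $h_B$ are positive. The statement is symmetric, so we may assume that
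$$
\Delta=h_A-h_B=H(p)-H(q)\ge0.
$$
We use the carriers from Proposition~\ref{pr:carrier} and its symmetric version, safe ones whenever they are provided. They are arranged in \emph{rounds} $k=k_0,k_0+1,\ldots$, where $k_0$ is large enough. Round $k$ consists of an $A$-block of length $k^{10}$ followed by a $B$-block of length $L_k$, where
$$
L_k=k^{10}\ \text{ if }\Delta=0,\qquad L_k=k^{11}\ \text{ if }\Delta>0.
$$
Let these blocks occupy $[n_k,n'_k)$ and $[n'_k,n_{k+1})$. Then $n_k$ has order $k^{11}$ in the first case and $k^{12}$ in the second. In both cases $n_{k+1}/n_k\to1$ and $n_{k+1}^{2/3}=O(k^8)$. Let $T$ be the resulting distribution, and fix a $T$-random triple $(\alpha,\beta,\zeta)$. All estimates below are for sufficiently large $k$.

\smallskip
\emph{The missing information.} Let $\delta(n)=K(\beta\up n\mid\alpha\up n)$. By symmetry of information and~\eqref{eq:prefix},
\begin{equation}\label{eq:balance}
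K(\alpha\up n\mid\beta\up n)=\delta(n)+\Delta n+O(n^{2/3}).
\end{equation}
In a block $(x,y)$ of length $L$, all pairs except the last $O(L^{1/5})$ are independent with distribution $s$. So Hoeffding's inequality, Solovay's criterion and the coding theorem give
$$
K(y\mid x)\le h_BL+O(L^{2/3}),\qquad K(x\mid y)\le h_AL+O(L^{2/3}).
$$
Apply Proposition~\ref{pr:progress} with $t=n_k$ to the $A$-block of round $k$. Either $\beta\up n_k$ is decoded, and then it is computable from $\alpha\up n'_k$, or its conditional complexity drops by at least $h_Ak^{10}-O(k^8)$. Adding a description of the new block and using $h_A\ge h_B$, we get
\begin{align*}
\delta(n'_k)&\le\max\{\delta(n_k)-h_Ak^{10},\,0\}+h_Bk^{10}+O(k^8)\\
&\le\max\{\delta(n_k),\,h_Bk^{10}\}+O(k^8).
\end{align*}
The same argument for the $B$-block, rewritten using~\eqref{eq:balance}, gives
$$
\delta(n_{k+1})+\Delta n_{k+1}\le\max\{\delta(n'_k)+\Delta n'_k-h_BL_k,\,0\}+h_AL_k+O(k^8).
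$$
Subtracting $\Delta n_{k+1}=\Delta n'_k+(h_A-h_B)L_k$, we obtain
$$
\delta(n_{k+1})\le\max\{\delta(n'_k),\,h_BL_k-\Delta n'_k\}+O(k^8).
$$
The second term of this maximum equals $h_Bk^{10}$ if $\Delta=0$, and is negative if $\Delta>0$. So in both cases
$$
\delta(n_{k+1})\le\max\{\delta(n_k),\,h_Bk^{10}\}+O(k^8).
$$
Let $E_k=\delta(n_k)-h_Bk^{10}$. Since $(k+1)^{10}-k^{10}\ge10k^9$, we have
$$
E_{k+1}\le\max\{E_k,0\}-h_B(k+1)^9.
$$
Thus $E_k$ decreases until it becomes negative, and stays negative afterwards. For all large $k$, therefore,
\begin{equation}\label{eq:debt}
\delta(n_k)\le h_Bk^{10}-h_Bk^9.
\end{equation}

\smallskip
\emph{Decoding $\beta$.} The $A$-block of round $k$ has at least $h_Bk^{10}-O(k^8)$ bits. If its decoded word were shorter than $n_k$, Proposition~\ref{pr:progress} and~\eqref{eq:debt} would make $K(\beta\up n_k\mid\alpha\up n'_k)$ negative. So $\beta\up n_k$ is decoded from the first $n'_k=(1+o(1))n_k$ letters of $\alpha$.

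\smallskip
\emph{Decoding $\alpha$.} By~\eqref{eq:balance} and~\eqref{eq:debt}, we have $K(\alpha\up n_k\mid\beta\up n_k)\le(\Delta+o(1))n_k$. Suppose that the $B$-blocks of rounds $k,\ldots,j-1$ all have decoded words shorter than $n_k$. Apply Proposition~\ref{pr:progress} to each of them, always with $t=n_k$. Extending the condition over the $A$-blocks in between increases complexity by at most logarithmic terms. Hence
$$
0\le K(\alpha\up n_k\mid\beta\up n_j)\le(\Delta+o(1))n_k-\sum_{k\le i<j}\bigl(h_BL_i-O(i^8)\bigr).
$$
So $\sum_{k\le i<j}L_i\le(\Delta/h_B+o(1))n_k$, where $o(1)$ tends to $0$ as $k\to\infty$, uniformly in $j$. If $\Delta>0$, then $n_j-n_k$ is $1+o(1)$ times this sum. If $\Delta=0$, it is twice this sum and hence $o(n_k)$. In both cases
$$
n_j\le(1+\Delta/h_B+o(1))n_k=(h_A/h_B+o(1))n_k.
$$
Therefore some round $j\ge k$ decodes a word that extends $\alpha\up n_k$, and the first such round ends at position $n_{j+1}\le(h_A/h_B+o(1))n_k$.

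\smallskip
\emph{The bijection.} By image randomness, every $P$-random $\alpha$ is the first component of some $T$-random triple. Its second component $\beta$ is $Q$-random. It is a partner of $\alpha$, since all finite histories of the triple have positive probability. We have seen that $\beta$ is the limit of the words decoded in the $A$-blocks, and these words depend only on $\alpha$. So $\beta$ is unique, and we let $\Phi(\alpha)=\beta$. In the same way every $Q$-random $\beta$ belongs to some random triple and determines its first component. So $\Phi$ is a bijection. It transforms $P$ into $Q$ because almost all triples are random.

\smallskip
\emph{The machines.} Consider a machine that reads $\alpha$, computes the decoded words of the $A$-blocks one after another, and extends its output to the new word whenever this word extends the output. If the $A$-carriers are safe and $\alpha$ is random, all these words are prefixes of $\Phi(\alpha)$. So the machine computes $\Phi$.

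In general, compute an increasing sequence $k_i$ such that the errors of all carriers from round $k_i$ on have sum at most $2^{-i}$. Given $i$, the machine ignores the words from earlier rounds. Let $U_i$ be the set of all $\alpha$ for which two of the remaining words are incomparable. These sets decrease and are uniformly effectively open. Incomparable words cannot both be prefixes of $\beta$, so $P(U_i)\le2^{-i}$. For a random $\alpha\notin U_i$ the remaining words are pairwise comparable and include arbitrarily long prefixes of $\Phi(\alpha)$. So all of them are prefixes of $\Phi(\alpha)$, and the machine prints $\Phi(\alpha)$.

The machines for $\Phi^{-1}$ use the $B$-blocks in the same way. This proves (i) and (ii). The two decoding estimates give (iii) for $n=n_k$, and hence for all $n$, since $n_{k+1}/n_k\to1$.
\end{proof}

\section{Remarks and extensions}\label{sec:remarks}

\subsection{The two examples}

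For the passage from $B_{1/2}$ to $B_{1/3}$ the edges are $(0,0)$, $(1,0)$ and $(1,1)$, and the only coupling gives them weights $1/2$, $1/6$ and $1/3$. The input letter $0$ and the output letter $1$ are not exposed, so $\Phi$ and $\Phi^{-1}$ are computable. Here $h_A=\frac43-\frac12\log3$ and $h_B=\frac12\log3-\frac13$. So the optimal rates are $1$ for $\Phi$ and $h_A/h_B\approx1.178$ for $\Phi^{-1}$. A comparison of the two entropies alone would give only the lower bound $H(p)/H(q)\approx1.089$.

In the example with stars the edges $(0,0)$ and $(1,1)$ have weight $1/3$, and the edges $(0,*)$ and $(1,*)$ have weight $1/6$. Both input letters are exposed, and no output letter is. So $\Phi$ is layerwise computable but nowhere continuous, while $\Phi^{-1}$ is computable. The optimal rates are $3\log3-2\approx2.755$ for $\Phi$ and $1$ for $\Phi^{-1}$.

In fact, one of the two directions in Theorem~\ref{th:main} is always computable. If all letters of $A$ are exposed, take one that is not a leaf, and a leaf $b$ adjacent to it. Then $b$ is not exposed. Note also that $\Phi$ preserves randomness deficiency up to an additive constant: this is the quantitative image randomness theorem~\cite[Theorem~6]{bhs} applied to a bijection.

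\subsection{Why corrections are needed}

Image randomness says two things: random inputs give random outputs, and every random output is obtained. In the example with stars, a computable mapping can achieve the first of them.

Indeed, under the assumptions of Theorem~\ref{th:main}, fix an integer $c>\max\{1,h_B/h_A\}$. To define $\Psi(\alpha)_i$, look for the first $A$-block inside $\alpha\up(ci)$ whose decoded word is longer than $i$, and take the letter in position $i$ of this word. If there is no such block, or the letter is not adjacent to $\alpha_i$, take a fixed neighbor of $\alpha_i$. The mapping $\Psi$ is total and computable, and always outputs a partner. For random $\alpha$, the sequence $\Psi(\alpha)$ differs from $\Phi(\alpha)$ in finitely many places, so it is $Q$-random. What Theorem~\ref{th:no}(ii) forbids is to obtain \emph{all} $Q$-random sequences in this way.

\subsection{Coins with varying bias}\label{sec:varying}

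How many ones must be removed for a monotone bijection to exist? Let now $P$ and $Q$ be the distributions of independent bits where the $i$th bit is $1$ with probability $p_i$ and $q_i$, respectively. We write $\beta\le\alpha$ for the bitwise order.

\begin{theorem}\label{th:varying}
Let $p_i$ and $q_i$ be computable sequences in $[c,1-c]$ for some rational $c>0$. Assume that the differences $d_i=p_i-q_i$ are non-negative and not all zero.

\textup{\textbf{(i)}}~If $\sum d_i=\infty$, there is a bijection $\Phi$ between the $P$-random and the $Q$-random sequences, computable in both directions, that transforms $P$ into $Q$. For every $P$-random $\alpha$ we have $\Phi(\alpha)\le\alpha$, and these two sequences differ in infinitely many places.

\textup{\textbf{(ii)}}~If $\sum d_i<\infty$, there is no isomorphism $\Phi$ of the two measure spaces, effective or not, such that $\Phi(\alpha)\le\alpha$ almost everywhere.
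\end{theorem}

\begin{proof}
\textbf{(i)} In position $i$ we use the coupling $s_i$ that gives weights $1-p_i$, $d_i$ and $q_i$ to $(0,0)$, $(1,0)$ and $(1,1)$. Carriers are defined as before, with the appropriate distributions in each position. The gluing and the decoding need no changes. We alternate $A$-blocks and $B$-blocks. If block number $j$ starts at position $n$, we construct for it a safe carrier with $m=n+j+3$ bits and error at most $2^{-j}$.

First choose $r$ such that $(1-c)^r\le2^{-j-1}$. Find $r$ positions $i\ge n$ with $d_i>0$, and a positive rational $\eta$ smaller than these $d_i$. These positions will hold the extra letters of Proposition~\ref{pr:safe}. Its proof works with $s_i$ in place of $s$, using the input letter $0$ for an $A$-carrier and the output letter $1$ for a $B$-carrier. Indeed, this letter has probability at least $c$, and its conditional probability given the opposite letter is always at most $1-d_i$. So it is enough to find a carrier with error at most $\varepsilon=2^{-j-3}\eta^r$ on the other positions of a block $[n,n')$ that contains the $r$ chosen ones.

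Take independent pairs in these other positions. Note that
$$
\sum_b\max_a s_i(a,b)=1-\min\{1-p_i,d_i\},\qquad
\sum_a\max_b s_i(a,b)=1-\min\{q_i,d_i\},
$$
and both numbers are at most $1-cd_i$. So, in the notation of Proposition~\ref{pr:hash}, the expectation of $\pi(X\mid Y)$ is at most $\mu=\prod(1-cd_i)$, where the product is taken over these positions. The same holds with $X$ and $Y$ exchanged. For $\theta=\sqrt\mu$, Markov's inequality gives $\Pr[\pi(X\mid Y)>\theta]\le\sqrt\mu$. Since $\mu\to0$ as $n'\to\infty$, we can find $n'$ such that $\sqrt\mu+\sqrt{2^m\theta}<\varepsilon$, and Proposition~\ref{pr:hash} applies. Note that the two words of the block coincide with probability at most $\prod(1-d_i)\le\mu<2^{-j}$.

The $2^n$ intervals used in this block have at most $2^{n+1}$ endpoints. So the cell $J_z$ is at distance less than $2^{-m}$ from one of them with probability at most $3\cdot2^{n+1-m}<2^{-j}$. By Solovay's criterion, for a $T$-random triple all but finitely many blocks decode the entire preceding part of the other sequence and contain a position where $\alpha$ and $\beta$ differ. All carriers are safe, so the last two steps of the proof of Theorem~\ref{th:main} give a bijection that is computable in both directions.

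\textbf{(ii)} Assume that $\Phi$ exists. Being monotone, it changes bit $i$ with probability exactly $d_i$.

Suppose first that $d_i=0$ for all $i\ge N$. Then for almost every tail $\omega$ the mapping $\Phi$ permutes the $2^N$ sequences $u\omega$ with $|u|=N$. A permutation of $\{0,1\}^N$ that never adds a one is the identity, since it preserves the total number of ones. So $P=Q$, contrary to the assumption.

Now let infinitely many $d_i$ be positive. By the Borel--Cantelli lemma, $\Phi$ almost surely changes finitely many bits. So there are words $u,v$ of some length $N$ such that the set $E=\{\omega\mid\Phi(u\omega)=v\omega\}$ has positive $P'$-measure. Here $P'$ and $Q'$ are the distributions of the tails $\omega=\omega_N\omega_{N+1}\ldots$\,. The distribution $Q'$ has density
$$
\prod_{i\ge N}\Bigl(\frac{q_i}{p_i}\Bigr)^{\omega_i}\Bigl(\frac{1-q_i}{1-p_i}\Bigr)^{1-\omega_i}
$$
with respect to $P'$, since this product converges uniformly, and its limit is positive. As $\Phi$ is an isomorphism, $P(u)P'(E')=Q(v)Q'(E')$ for every measurable $E'\subset E$. So, after deleting a null set from $E$, we may assume that the density is constant on $E$.

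Take a cylinder in which $E$ has relative $P'$-measure greater than $1-c$, and a position $i$ with $d_i>0$ that is not fixed by this cylinder. Both values of bit $i$ have probability at least $c$, so $E$ contains two sequences that differ only in position $i$. The density has different values on them, a contradiction.
\end{proof}

Here is a corollary that mentions only the fair coin. Vovk~\cite{vovk} proved that if $p_i$ and $q_i$ are computable, are bounded away from $0$ and $1$, and satisfy $\sum(p_i-q_i)^2<\infty$, then $P$ and $Q$ have the same random sequences. Take $p_i=\frac12$ and $q_i=\frac12-\frac1{i+4}$. Then Theorem~\ref{th:varying} gives \emph{a permutation of the set of all Martin-L\"of random sequences, computable together with its inverse, that turns infinitely many ones into zeros in every sequence and changes nothing else.}

\end{document}
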